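# How many observations must cross-validation leave out as the correlation tends to one?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-out cross-validation for kernel density estimation is studied when the dependence grows with the sample size. The data are $n$ equally spaced values of a rapidly mixing stationary process in $\mathbb R^d$, observed over a growing time span. The marginal density is smooth, and the predictive density at a small lag $t$ is regular on the scale $t^H$. If $Hd<1$, the case in which the path has a local time, then under a nondegeneracy condition leave-one-out cross-validation matches the best nonrandom bandwidth at every sampling rate. Leaving out $o(n)$ further points changes nothing to first order. If $Hd\ge1$, small increments are asymptotically mixed normal and $n$ is at most a power of the span, we find exactly which leave-out sequences are asymptotically optimal. For Gaussian autoregressions with correlation tending to one, the robustness of the leave-one-out rule turns out to be confined to dimension one. The limits hold in probability or in law.

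## 1. Introduction

Let $X_1,\dots,X_n$ be random vectors in $\mathbb R^d$ with common density $f$, and let
$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=h^{-d}K(x/h).$$
Write $\mathrm{ISE}(h)=\int(\hat f_h-f)^2$, and let $h_M$ minimize $\mathrm{MISE}(h)=E\,\mathrm{ISE}(h)$. For dependent data, Hart and Vieu (1990) extended the method of Rudemo (1982) and Bowman (1984) by minimizing
$$CV_l(h)=\int\hat f_h^2-\frac2N\sum_{|i-j|>l}K_h(X_i-X_j),\qquad N=(n-l)(n-l-1).\tag{1.1}$$
Let $\hat h(l)$ be a minimizer over $h>0$. It is called asymptotically optimal if
$$Q_l=\mathrm{ISE}(\hat h(l))\big/\inf_{h>0}\mathrm{ISE}(h)\to1 .$$

For a fixed strongly mixing process, the theorem of Hart and Vieu treats all slowly growing $l$ alike, including $l=0$. Yet in their simulations of a Gaussian autoregression, $l>0$ did better once the correlation $\rho$ reached $0.8$. This suggests letting $\rho$ tend to one with $n$. How strong can the correlation become before leaving out is necessary, and how many points must then be left out?

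We regard the data as a sample from a process in continuous time. The answer depends on how often the path comes back close to its recent values. For the autoregression with $n(1-\rho)\to\infty$, $\rho$ bounded away from zero and $l=o(n)$, it is as follows.

- In dimension one, leaving out is never necessary and never helps to first order. Every choice of $l$ gives the same ISE as $h_M$, asymptotically.
- In higher dimensions, provided $1-\rho\ge n^{-a}$ for some $a<1$, the critical number is
$$l_*=n^{-2/(d+2)}(1-\rho)^{-(d+4)/(d+2)}.$$
For $d\ge3$, optimality holds if and only if $(l+1)/l_*\to\infty$. For $d=2$ the transition takes place on a logarithmic scale, and we give the limiting loss.

Earlier work falls into two groups. The first concerns bandwidth choice for a fixed sequence. Stone (1984) treated independent data, and Kim and Cox (1997) treated mixing data. Hall, Lahiri and Truong (1995) and Claeskens and Hall (2002) treated long-range dependence. Sköld (2001) and Kim, MacEachern and Jung (2016) proposed corrections for the undersmoothing that dependence causes.

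The second group concerns processes in continuous time. The parametric rate and its link with local time are due to Castellana and Leadbetter (1986) and Bosq and Davydov (1999). Rates for multivariate diffusions were found by Dalalyan and Reiss (2007). The effect of the sampling step on the rate was studied by Blanke and Pumo (2003) and Amorino and Gloter (2022). Thus the orders of the risks below are not new. Data-driven bandwidths in this setting include those of El Heda and Louani (2018), for a continuously observed path, and the Goldenshluger–Lepski rules of Amorino and Gloter (2021) and Maillet and Szymanski (2024), which attain oracle bounds up to constant factors. To our knowledge, the first-order behavior of (1.1) under arbitrarily dense sampling, and the leave-out number it requires, have not been determined before.

Section 2 gives the general results, Section 3 applies them to the autoregression, and Section 4 contains the proofs.

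## 2. Asymptotic optimality under dense sampling

### 2.1. Dependence structure

Let $(Z_t)_{t\in\mathbb R}$ be a fixed strictly stationary càdlàg process in $\mathbb R^d$ with marginal density $f$. We observe $X_i=Z_{i\delta}$, where $\delta$ and the integer $l\ge 0$ depend on $n$ and
$$0<\delta\le1,\qquad T=n\delta\to\infty,\qquad l=o(n).$$
The shortest time lag entering the sum in (1.1) is
$$s=(l+1)\delta .$$
Put $\mathcal F_t=\sigma(Z_u,u\le t)$, and let $\alpha(t)$ be the strong mixing coefficient between $\mathcal F_0$ and $\sigma(Z_u,u\ge t)$. We assume the following.

**(D.1)** $\alpha(t)$ decreases faster than every power of $t$.

**(D.2)** There are $H>0$, $\theta\in(0,1]$ and $C<\infty$ such that, for $0<t\le1$, the law of $Z_t$ given $\mathcal F_0$ has almost surely a density $p_t$ with
$$p_t(x)\le Ct^{-Hd},\qquad |p_t(x)-p_t(y)|\le Ct^{-Hd}\big(|x-y|/t^H\big)^\theta .$$

For Theorem 2 we also require $t^H$ to be the true size of the increments.

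**(D.3)** As $t\downarrow0$, $t^{-H}(Z_t-Z_0)$ converges in law to a mixture of nondegenerate centered normal laws.

The Ornstein–Uhlenbeck process satisfies these conditions with $H=1/2$. So does its image under any smooth diffeomorphism that is the identity outside a compact set. Driving it by an isotropic stable process of index $1/H\in(1,2)$ gives other values of $H$.

Under (D.2) and (D.3), the density of $Z_t-Z_0$ at the origin is of order $t^{-Hd}$. Its integrability near $t=0$, that is, $Hd<1$, is the classical criterion for a square integrable local time [see Geman and Horowitz (1980)].

### 2.2. Asymptotic optimality

The kernel and the density satisfy the following conditions, where $\hat K$ is the Fourier transform of $K$.

**(K.1)** $K$ is a symmetric $C^1$ probability density, and $K(x)+|\nabla K(x)|\le C(1+|x|)^{-d-5}$.

**(K.2)** $u\cdot\nabla\hat K(u)$ is integrable.

**(F.1)** The second derivatives of $f$ are bounded, square integrable and Hölder continuous of order $\theta$.

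The normal kernel qualifies. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R^d)$, and put
$$R=\|K\|^2,\qquad \beta=\tfrac12\int (z\cdot\nabla)^2f\;K(z)\,dz,\qquad \sigma^2(\phi)=\int_{\mathbb R}\mathrm{Cov}\{\phi(Z_0),\phi(Z_t)\}\,dt .$$
When $Hd<1$, Lemma 4 below provides a centered Gaussian element $G$ of $L^2$ with $\mathrm{Var}\langle G,\phi\rangle=\sigma^2(\phi)$ for bounded continuous $\phi\in L^2$. For $0\le\kappa<\infty$ define
$$\Phi(x)=\|G+x^2\beta\|^2+R\kappa x^{-d},\qquad x_\kappa=\big(dR\kappa/(4\|\beta\|^2)\big)^{1/(d+4)},$$
with $\Phi(x_0)=\|G\|^2$ when $\kappa=0$.

**THEOREM 1.** *Assume (D.1), (D.2), (K.1), (K.2) and (F.1), with $Hd<1$ and $\sigma^2(\beta)>0$.*

*(i) For all sequences $\delta$ and $l$ as above,*
$$\mathrm{ISE}(\hat h(l))/\mathrm{ISE}(h_M)\to1\quad\text{in probability.}$$

*(ii) Suppose $\delta T^{d/4}\to\kappa$. If $\kappa=\infty$, then $Q_l\to1$ in probability. If $\kappa<\infty$, then*
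$$\big(T\,\mathrm{ISE}(\hat h(l)),\ T\inf_h\mathrm{ISE}(h)\big)\to\big(\Phi(x_\kappa),\ \inf_{x>0}\Phi(x)\big)\quad\text{in law.}$$
*The two limits differ almost surely if $\kappa>0$, and with probability $1/2$ if $\kappa=0$.*

For $Hd\ge1$ put
$$h_*=T^{-1/(4+d-1/H)},\qquad s_*=h_*^{1/H}.$$
Thus $s_*$ is the time the path needs to travel the distance $h_*$.

**THEOREM 2.** *Assume (D.1)–(D.3), (K.1), (K.2), (F.1) and $\log n=O(\log T)$.*

*(i) If $Hd=1$, then*
$$Q_l\big/\max\{1,\ \log s/\log s_*\}\to1\quad\text{in probability.}$$

*(ii) If $Hd>1$, then $Q_l\to1$ in probability if and only if $s/s_*\to\infty$. If $s/s_*\to0$ and $\hat K\ge0$, then with probability tending to one $Q_l$ lies between two positive constant multiples of $(s_*/s)^{Hd-1}$.*

The need for a local time can also be seen path by path, with no stochastic assumption.

**THEOREM 3.** *Let $K$ satisfy (K.1) and $\hat K\ge0$. Fix $T$ and a càdlàg path $z:[0,T]\to\mathbb R^d$ whose occupation measure has no square integrable density. Let $X_i=z(iT/n)$ and $l=o(n)$. Then $\inf_hCV_l(h)\to-\infty$, and $\|\hat f_{h_n}\|\to\infty$ whenever $CV_l(h_n)\to-\infty$. In particular, the cross-validated estimate diverges in $L^2$.*

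**REMARK 2.1.** Theorem 1(i) implies $\mathrm{ISE}(\hat h(l))/\mathrm{ISE}(\hat h(0))\to1$. By part (ii), $Q_l\to1$ if and only if $\delta n^{d/(d+4)}\to\infty$, whatever $l$ is. When this condition fails, the minimizer of the ISE can use the bias $h^2\beta$ to cancel part of the realized stochastic error. A related gap between the minimizers of ISE and MISE arises under long-range dependence [Claeskens and Hall (2002)].

**REMARK 2.2 (Smooth paths).** Theorem 3 applies to every real $C^2$ path with a critical point. Its occupation measure gives mass at least $c\varepsilon^{1/2}$ to the $\varepsilon$-neighborhood of the critical value, whereas an $L^2$ density would give $o(\varepsilon^{1/2})$. So even in dimension one, it is the roughness of the path that protects the leave-one-out rule.

**REMARK 2.3 (Scope).** Unlike Hart and Vieu, we use no weight function and do not restrict the range of $h$. On the other hand, we treat only nonnegative kernels, assume more about the dependence, and do not claim almost sure convergence in Theorems 1 and 2.

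## 3. The autoregressive model

Consider the stationary sequence
$$X_j=\rho X_{j-1}+(1-\rho^2)^{1/2}\varepsilon_j,$$
with independent standard normal vectors $\varepsilon_j\in\mathbb R^d$. Let $\rho=\rho_n\in[\rho_0,1)$ for some $\rho_0>0$, and suppose $n(1-\rho)\to\infty$.

This is an Ornstein–Uhlenbeck process sampled with step $-\log\rho\asymp1-\rho$. A fixed change of time unit makes the step at most one. The assumptions hold with $H=1/2$, and $\sigma^2(\beta)>0$ by Mehler's expansion. Since $s_*/\delta\asymp l_*$ for $d\ge 2$, the theorems give the following result, with convergence in probability throughout.

**COROLLARY.** *Let $K$ satisfy (K.1) and (K.2), and let $l=o(n)$. For $d\ge2$ assume also that $1-\rho\ge n^{-a}$ for some $a<1$.*

*(a) If $d=1$, then $\mathrm{ISE}(\hat h(l))/\mathrm{ISE}(h_M)\to1$. Moreover, $Q_l\to1$ if and only if $(1-\rho)n^{1/5}\to\infty$.*

*(b) If $d=2$, then*
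$$Q_l\sim1+\frac{2\log_+\{l_*/(l+1)\}}{\log\{n(1-\rho)\}}.$$

*(c) If $d\ge3$, then $Q_l\to1$ if and only if $(l+1)/l_*\to\infty$. If $(l+1)/l_*\to0$ and $\hat K\ge0$, then $Q_l$ is of exact order $\{l_*/(l+1)\}^{(d-2)/2}$.*

For example, take $1-\rho=n^{-1/2}$, a normal kernel and $l=0$. In dimension one, cross-validation is as good as $h_M$. In dimension two, $Q_0\to2$, and leaving out $n^{1/4}$ neighbors restores optimality. In dimension three, $Q_0$ is of order $n^{3/20}$, and optimality requires $l\gg n^{3/10}$. These numbers are much smaller than the correlation length $n^{1/2}$.

The corollary also justifies a data-driven $l$. Let $\hat l$ be the largest power of two not exceeding
$$1\vee\frac{2\sum_j|X_j|^2}{\sum_j|X_{j+1}-X_j|^2}.$$
By the law of large numbers, the fraction is $(1+o_P(1))/(1-\rho)$. Hence, with probability tending to one, $\hat l$ takes one of two nonrandom values, each of order $1/(1-\rho)$. Since $l_*=o(1/(1-\rho))$, it follows that $Q_{\hat l}\to1$ in cases (b) and (c).

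## 4. Proofs

The positive constants $C$ and $c$ do not depend on $n$, $\delta$, $l$ or $h$. We use the covariance inequality
$$|E\langle V,W\rangle-\langle EV,EW\rangle|\le C\alpha\,\|V\|_\infty\|W\|_\infty$$
for bounded variables in a separable Hilbert space whose $\sigma$-fields have mixing coefficient $\alpha$. We also use the central limit theorem for bounded stationary sequences in such a space with summable mixing coefficients. Both are in Merlevède, Peligrad and Utev (1997).

### 4.1. Expansion of the criteria

Let $\bar K=K*K$, and let $J$ stand for either $K$ or $\bar K$. For a symmetric function $\phi$ put
$$\psi[\phi](x,y)=\phi(x-y)-\phi*f(x)-\phi*f(y)+\langle\phi*f,f\rangle ,$$
and define
$$U_l^J(h)=\frac{\delta^2}{T}\sum_{|i-j|>l}\psi[J_h](X_i,X_j),\qquad b_h^J=J_h*f-f,\qquad A(h)=T\|b_h^K\|^2+R\delta h^{-d}.$$
For weights $w_i$ let $\mu_w(\phi)=n^{-1}\sum_i w_i\{\phi(X_i)-E\phi(X_i)\}$. Write $\mu$ when $w_i=1$. Write $\mu'$ when $w_i=nN^{-1}\#\{j:|j-i|>l\}$; these weights tend to $1$ uniformly.

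Expanding the squares gives, uniformly in $h>0$,
$$T\,\mathrm{ISE}(h)=A(h)+2T\mu(b_h^{\bar K}-b_h^K)+U_0^{\bar K}(h)+O(\delta),\tag{4.1}$$
$$T\{CV_l(h)-c_n\}=A(h)+2T\mu(b_h^{\bar K})-4T\mu'(b_h^K)+U_0^{\bar K}(h)-\frac{2n^2}{N}U_l^K(h)+O(\delta),\tag{4.2}$$
where $c_n=-\|f\|^2+2\mu(f)-4\mu'(f)$. By Plancherel's formula, $\|b_h^K\|^2\sim\|\beta\|^2h^4$ as $h\to0$, with $\beta\ne0$, and $\|b_h^K\|$ is bounded away from zero outside any neighborhood of $h=0$. Hence $A(h)\asymp Th^4+\delta h^{-d}$ on $(0,1]$.

For $h\le1$ set
$$q=(d-1/H)_+,\qquad v(h)=h^{-q}+\delta h^{-d},\qquad r(h)=Th^4+v(h),$$
$$D_s^J(h)=2\delta\sum_{m:\ s\le m\delta\le1}EJ_h(Z_{m\delta}-Z_0).$$
The next three lemmas hold under the assumptions of either Theorem 1 or Theorem 2.

**LEMMA 1.** *Let $U=U_l^J$ and $\tilde U=U-EU$. There is $\varepsilon>0$ such that, for $0<\eta\le1$,*
$$E\sup_{h\ge\eta}|U(h)|\le C\eta^{-d},\qquad E\sup_{h\le\eta}\frac{|\tilde U(h)-\tilde U(\eta)|}{v(h)}\le C\eta^\varepsilon+CT^{-1/4}.$$
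*If $Hd<1$, the second bound also holds with $U$ in place of $\tilde U$, and without the term $T^{-1/4}$.*

**LEMMA 2.** *Uniformly in $h\le1$, both $EU_l^J(h)$ and $(n^2/N)EU_l^J(h)$ equal $D_s^J(h)+O(1+v(h)/T)$.*

**LEMMA 3.** *Put $\beta^K=\beta$ and $\beta^{\bar K}=2\beta$. For nonrandom weights $w_i$, each of*
$$|\mu_w(\beta)|,\qquad\sup_{h\le1}h^{-2-\theta/2}\big|\mu_w(b_h^J-h^2\beta^J)\big|,\qquad\sup_{h\ge1}|\mu_w(b_h^J)|$$
*is $O_P(T^{-1/2}\max_i|w_i|)$.*

By Lemmas 1 and 3, the right sides of (4.1) and (4.2) exceed $cT$ on $[1,\infty)$ with probability tending to one. At $h=T^{-1/(d+4)}$ they are $o_P(T)$. We may therefore minimize over $(0,1]$, and the same is true of the MISE. The minima there are attained, since ties have probability zero and so each criterion tends to infinity as $h\to0$.

Call a random function $e_n$ *negligible* if, for every $\eta>0$,
$$\sup_{h\le1}\{|e_n(h)|-\eta r(h)\}_+=O_P(1).$$
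Lemma 1, applied with a small fixed cutoff, shows that $\tilde U$ is negligible. The linear terms in (4.1) and (4.2) are $O_P(T^{1/2}h^2)$ uniformly, so they are negligible too. Put $M=A+D_\delta^{\bar K}$. Then, up to negligible functions,
$$T\,\mathrm{ISE}=M,\qquad T\,\mathrm{MISE}=M,\qquad T(CV_l-c_n)=M-2D_s^K.\tag{4.3}$$

### 4.2. Proof of Theorem 1

Here $q=0$ and $r\asymp1+A$. Also $D_s^J\le C\int_0^1t^{-Hd}dt<\infty$ by (D.2). Thus all three criteria in (4.3) equal $A$ up to negligible functions.

Passing to subsequences, we may suppose that $\kappa_n=\delta T^{d/4}\to\kappa\in[0,\infty]$. Note that $\inf A\asymp\kappa_n^{4/(d+4)}$. If $\kappa=\infty$, all three criteria are $A(1+o_P(1))$ uniformly, and both assertions follow.

Let $\kappa<\infty$, so that $\delta\to0$. Since $\inf A=O(1)$, we have $A=O_P(1)$ at the minimizer of each criterion. It is therefore enough to work on a set $\{h:A(h)\le C_0\}$, with $C_0$ arbitrary but fixed. On this set $x=hT^{1/4}$ and $v(h)$ are bounded, and $h\le T^{-1/5}$ for large $n$. Put
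$$W_n=U_0^{\bar K}(T^{-1/5}),\qquad\zeta_n=T^{1/2}\mu(\beta),\qquad F_n(x)=\|\beta\|^2x^4+R\kappa_nx^{-d}.$$

By Lemma 1, each $U(h)$ may be replaced by $U(T^{-1/5})$, with an error tending to zero uniformly and in $L^1$. By Lemma 3, the linear terms in (4.2) equal $4x^2T^{1/2}(\mu-\mu')(\beta)+o_P(1)=o_P(1)$. Hence, uniformly on the set and with $c_n'$ free of $h$,
$$T\,CV_l=c_n'+F_n(x)+o_P(1),\qquad T\,\mathrm{MISE}=EW_n+F_n(x)+o(1),$$
$$T\,\mathrm{ISE}=W_n+2x^2\zeta_n+F_n(x)+o_P(1).$$
The first two relations show that, at both $\hat h(l)$ and $h_M$,
$$x\to x_\kappa,\qquad F_n(x)\to m_\kappa:=\inf_{y>0}\{\|\beta\|^2y^4+R\kappa y^{-d}\}$$
in probability. At both bandwidths, therefore,
$$T\,\mathrm{ISE}=W_n+2x_\kappa^2\zeta_n+m_\kappa+o_P(1),$$
while
$$T\inf_h\mathrm{ISE}=W_n+\inf_{x>0}\{2x^2\zeta_n+\|\beta\|^2x^4+R\kappa x^{-d}\}+o_P(1).$$

**LEMMA 4.** *Under the assumptions of Theorem 1, the Gaussian element $G$ exists. If $\kappa<\infty$, then $(W_n,\zeta_n)\to(\|G\|^2,\langle G,\beta\rangle)$ in law.*

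This gives the convergence in (ii). Because $\sigma^2(\beta)>0$, we have $\Phi(x_\kappa)>0$ almost surely, and (i) follows.

If $\kappa>0$, then $\Phi'(x_\kappa)=4x_\kappa\langle G,\beta\rangle\ne0$ almost surely, so $x_\kappa$ does not minimize $\Phi$. If $\kappa=0$, then
$$\inf\Phi=\|G\|^2-\min(0,\langle G,\beta\rangle)^2/\|\beta\|^2,$$
which is less than $\|G\|^2$ with probability $1/2$. □

### 4.3. Proof of Theorem 2

Let $g_t$ be the density of $t^{-H}(Z_t-Z_0)$. By (D.2), the functions $g_t$, $t\le1$, are uniformly bounded and uniformly Hölder continuous. By (D.3) they converge locally uniformly, as $t\downarrow 0$, to the density $g$ of the limit law. We have
$$EJ_h(Z_t-Z_0)=t^{-Hd}\Psi_t^J(h/t^H),\qquad\Psi_t^J(y)=\int J(z)g_t(yz)\,dz\le C\min(1,y^{-d}).$$
It follows that $\Psi_t^J\to\Psi^J$ uniformly on $[0,\infty)$, where $\Psi^J$ is defined in the same way from $g$.

For $y>0$, differentiating $\Psi^J(y)=\int J_yg$ gives $|y(\Psi^J)'(y)|\le C\min(1,y^{-d})$. A centered normal density decreases strictly along rays, so $(\Psi^J)'<0$. Also $\Psi^J>0$, and hence $g(0)=\Psi^J(0)>0$.

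**The case $Hd=1$.** Write $y=h^d$ and
$$\Lambda(y)=2\sum_{m\ge1:\ y\le m\delta\le1}g_{m\delta}(0)/m.$$
The terms of $D_s^J(h)$ with $m\delta<y$ contribute $O(1)$. In the other terms, replacing $\Psi^J_{m\delta}(h/(m\delta)^H)$ by $g_{m\delta}(0)$ costs at most
$$C\sum_{m\delta\ge y}m^{-1}\{y/(m\delta)\}^{H\theta}=O(1).$$
Therefore
$$D_s^J(h)=\Lambda(s\vee y)+O(1),\qquad M=A+\Lambda(y)+O(1).$$
Moreover,
$$0\le\Lambda(y)-\Lambda(y')\le C+C\log(y'/y)\quad\text{for }y\le y',$$
$$\Lambda(y)\sim2g(0)\log\{1/(y\vee\delta)\}\quad\text{as }y\vee\delta\to0.$$

Since $A\ge c(y/s_*)^{4/d}$, the function $\log_+(y/s_*)$ is negligible, and $M\ge\Lambda(s_*)-C$. Consequently $\inf M\to\infty$. Indeed, $\Lambda(s_*)\to\infty$ along subsequences with $\delta\to0$, and $\inf A\to\infty$ along those with $\delta$ bounded away from zero. As $r\le C(1+M)$, negligible functions are $o_P(M)$ uniformly.

Along indices with $s\ge s_*$, the difference $\Lambda(s)-\Lambda(s\vee y)\le C+C\log_+(y/s_*)$ is negligible. So $T\,CV_l$ equals $M(1+o_P(1))$ plus a term free of $h$, and $Q_l\to1$.

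Along indices with $s<s_*$, we have $\delta\le s<s_*$. Hence $A=O(1)$ both at $y=s$ and at $y=s_*$. In particular $\inf M=\Lambda(s_*)+O(1)$. By (4.3), up to a negligible function,
$$T(CV_l-c_n)+\Lambda(s)=A+|\Lambda(y)-\Lambda(s)|.$$
Comparing $\hat h(l)$ with $y=s$ shows that both terms on the right are $O_P(1)$ at $\hat h(l)$. Thus $T\,\mathrm{ISE}(\hat h(l))=\Lambda(s)+O_P(1)$, and
$$Q_l\sim\Lambda(s)/\Lambda(s_*)\sim\log s/\log s_*.$$

**The case $Hd>1$.** Put $t_0=s\vee h^{1/H}$. Then
$$D_s^J(h)\le Ct_0^{1-Hd}=C(h\vee s^H)^{-q}.\tag{4.4}$$
When $t_0$ is below a small constant, the reverse inequality also holds, with a constant $c$. To see this, keep only the terms with $t_0\le m\delta\le3t_0$.

It follows that $M\asymp r$ on $(0,1]$. Indeed, $h^{-q}$ is dominated by $\delta h^{-d}$ if $h^{1/H}\le\delta$, by $CD_\delta^{\bar K}$ if $h^{1/H}>\delta$ and $h$ is small, and by $CTh^4$ otherwise. Since $\inf r\ge h_*^{-q}\to\infty$, the errors in (4.3) are $o_P(M)$ uniformly.

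If $s/s_*\to\infty$, then (4.4) gives $D_s^K=o(h_*^{-q})=o(M)$ uniformly, and so $Q_l\to1$.

Otherwise, take a subsequence along which $s/s_*\to\bar s<\infty$ and $\delta/s_*\to\bar\delta$. Let $\nu$ be Lebesgue measure on $(0,\infty)$ if $\bar\delta=0$. If $\bar\delta>0$, let $\nu$ give mass $\bar\delta$ to each positive multiple of $\bar\delta$; in this case $l$ is eventually constant.

Measure time in units of $s_*$. The summands defining $h_*^qD_s^J(xh_*)$ are then dominated by $C\min(x^{-d},t^{-Hd})$. Hence, locally uniformly in $x\in(0,\infty)$,
$$h_*^qM(xh_*)\to M_\infty(x)=\|\beta\|^2x^4+R\bar\delta x^{-d}+2\int t^{-Hd}\Psi^{\bar K}(xt^{-H})\,\nu(dt),$$
$$h_*^qD_s^K(xh_*)\to D_\infty(x)=2\int_{[\bar s,\infty)}t^{-Hd}\Psi^K(xt^{-H})\,\nu(dt).$$
Both limits are $C^1$, and $D_\infty'<0$. Since $h_*^qM(xh_*)\ge c(x^4+x^{-q})$, the minimizers of $M_\infty$ form a nonempty compact set $\mathcal S\subset(0,\infty)$.

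Suppose that $Q_l\to1$ in probability. Then the distance from $\hat h(l)/h_*$ to $\mathcal S$ tends to zero in probability. But $\hat h(l)$ minimizes $CV_l$, so by (4.3) some point of $\mathcal S$ is a local minimizer of $M_\infty-2D_\infty$. This is impossible, because the derivative of that function on $\mathcal S$ is $-2D_\infty'>0$.

Finally, let $s/s_*\to0$ and $\hat K\ge0$. Since $\hat g\ge0$ and $\hat K^2\le\hat K$, we have $\Psi^{\bar K}\le\Psi^K$. Repeat the passage to the limit with time measured in units of $s$, at the bandwidth $h=xs^H$ with $x\ge1$ fixed. After multiplication of $M-2D_s^K$ by $s^{Hq}$:

- the squared bias tends to zero;
- the term $R\delta h^{-d}$ and the lags shorter than $s$ contribute at most $Cx^{-d}$;
- the remaining lags contribute at most $-cx^{-q}$, because $\Psi^{\bar K}-2\Psi^K\le-\Psi^K$.

As $q<d$, the total is negative for a large fixed $x$. With probability tending to one, therefore,
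$$\tfrac12M(\hat h(l))-2D_s^K(\hat h(l))\le-cs^{-Hq}.$$
By (4.4), this gives $M(\hat h(l))\le Cs^{-Hq}$. It also gives $cs^{-Hq}\le D_s^K(\hat h(l))\le CM(\hat h(l))$. Since $\inf M\asymp s_*^{-Hq}$ and $Hq=Hd-1$, the proof is complete. □

### 4.4. Proof of Theorem 3

Let $\Pi$ be the normalized occupation measure. The empirical measure $P_n$ converges weakly to $\Pi$, and the omitted pairs form a vanishing fraction of all pairs. So, for fixed $h$,
$$CV_l(h)\to(2\pi)^{-d}\int(\hat K^2-2\hat K)(hu)\,|\hat\Pi(u)|^2du\le-(2\pi)^{-d}\int\hat K(hu)\,|\hat\Pi(u)|^2du .$$
Since $\hat\Pi\notin L^2$, Fatou's lemma shows that the right side tends to $-\infty$ as $h\to0$. This proves the first claim.

Partition $\mathbb R^d$ into cubes $B$ of side $c_0h$, with $c_0$ small, and put $S=h^{-d}\sum_BP_n(B)^2$. As $\bar K$ is nonnegative and is positive near the origin, $\|\hat f_h\|^2\ge cS$. The decay of $K$ and the Cauchy–Schwarz inequality give $n^{-2}\sum_{i,j}K_h(X_i-X_j)\le CS$. Hence $-CV_l(h)\le C\|\hat f_h\|^2$ for all $h$. □

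### 4.5. The main estimate

Let $L=-\mathrm{div}(xJ(x))$, so that $h\,\partial_hJ_h=L_h$. The function $L$ is symmetric and bounded, has integral zero and has a finite third absolute moment. Its transform $\hat L=u\cdot\nabla\hat J$ is integrable. Write $\psi_{ij}=\psi[L_h](X_i,X_j)$.

**PROPOSITION 1.** *Let $\mathcal P$ be any set of pairs $1\le i<j\le n$, and let $S=T^{-1}\delta^2\sum_{\mathcal P}\psi_{ij}$.*

*(a) For all $h>0$, $ES^2\le Ch^{-2d}$.*

*(b) Fix $\lambda\in(0,1/2]$. There is $\varepsilon>0$ with the following property. If $h\le1$ and every pair in $\mathcal P$ satisfies $(j-i)\delta>\tau:=h^{(1-\lambda)/H}$, then $ES^2\le Ch^{2\varepsilon}v(h)^2$.*

**PROOF.** Form the blocks $I_k=\{i\le n:k-1<i\delta\le k\}$. Each has at most $2/\delta$ elements. Let $S(k,k')$ be the sum of $\delta^2\psi_{ij}$ over $\mathcal P\cap(I_k\times I_{k'})$.

*Step 1: distant blocks.* We use the Fourier factorization from Proposition 1 of Hart and Vieu (1990). With $e_u(x)=e^{iu\cdot x}-Ee^{iu\cdot Z_0}$,
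$$\psi[L_h](x,y)=(2\pi)^{-d}\int\hat L(hu)\,e_u(x)\overline{e_u(y)}\,du.\tag{4.5}$$
Arrange four block indices in increasing order, and let $m$ be the larger of the first and last gaps. If $m\ge2$, the earliest or the latest of the four observations is separated from the others by a time at least $m-1$. Its factor in (4.5) is centered. The covariance inequality and (D.1) then give, for every $\omega$,
$$|E\,S(k_1,k_2)S(k_3,k_4)|\le C_\omega h^{-2d}(1+m)^{-\omega}.\tag{4.6}$$
For $m\le1$ this bound is trivial. There are at most $CT^2(1+m)$ quadruples with a given $m$, and (a) follows.

*Step 2: one pair of blocks.* Put
$$\gamma(t)=\min\{h^{-d},(t\wedge1)^{-Hd}\},\qquad\Gamma=\int_0^2\gamma(t)\,dt,\qquad V=\Gamma+\delta h^{-d}.$$
Then $V\le Cv(h)\log(e/h)$. Since $\gamma$ is nonincreasing, for every block $I$ and every index $j$,
$$\delta\sum_{i\in I,\ i\ne j}\gamma(|i-j|\delta)\le2\Gamma .$$
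If the term $i=j$ is included, the bound becomes $2V$.

For $t>1$, the bounds in (D.2) hold with $t$ replaced by $1$, as one sees by first conditioning on $\mathcal F_{t-1}$. Let $\xi$ be $\mathcal F_0$-measurable and let $\phi$ be bounded and integrable. Then
$$E\{|\phi_h(Z_t-\xi)|\mid\mathcal F_0\}\le C\gamma(t)\qquad(t\ge0).\tag{4.7}$$
Because $\int L=0$, the Hölder bound in (D.2) gives
$$|E\{L_h(Z_t-\xi)\mid\mathcal F_0\}|\le Ch^{\lambda\theta}\gamma(t)\qquad(t>\tau).\tag{4.8}$$

For $j\in I_{k'}$ let $Y_j=\delta\sum_iL_h(X_j-X_i)$, the sum being over $i\in I_k$ with $(i,j)\in\mathcal P$. By (4.7), $E|Y_j|\le C\Gamma$.

To bound $EY_j^2$, take $i\le i'$ in this sum and condition on $\mathcal F_{i'\delta}$. The conditional density of $X_j$ is at most $C\gamma((j-i')\delta)$, since $(j-i')\delta>\tau$. Hence, by (4.7),
$$EY_j^2\le C\delta^2\sum_{i\le i'}\gamma((j-i')\delta)\,E(|L|*|L|)_h(X_{i'}-X_i)\le C\Gamma V.$$

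Now let $(j'-j)\delta>\tau$. For each term $L_h(X_{j'}-X_{i'})$ of $Y_{j'}$, condition on the past at time $\max(j,i')\delta$ and apply (4.8). This gives
$$|EY_jY_{j'}|\le Ch^{\lambda\theta}\,\Gamma\,\{\Gamma+\gamma((j'-j)\delta)\}.$$
For the pairs with $|j-j'|\delta\le\tau$ use the Cauchy–Schwarz inequality. Altogether,
$$E\Big(\delta\sum_{j\in I_{k'}}Y_j\Big)^2\le Ch^{\lambda\theta}\Gamma^2+C(\tau+\delta)\Gamma V.$$

We have $\delta\Gamma\le Vh^d\Gamma\le V(\tau+2h^{\lambda d})$, so the right side is at most $C(h^{\lambda\theta}+\tau)V^2$. The centering terms in $\psi_{ij}$ are $O(h^2)$ by (F.1). For a small $\varepsilon>0$ we conclude that
$$E\,S(k,k')^2\le Ch^{4\varepsilon}v(h)^2.\tag{4.9}$$

*Step 3.* For quadruples with $m\le h^{-\varepsilon}$ use (4.9) and the Cauchy–Schwarz inequality. For the others use (4.6) with $\omega=4+2d/\varepsilon$. Since $v\ge1$, summation gives (b). □

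### 4.6. Proof of Lemma 1

We have $hU'(h)=2T^{-1}\delta^2\sum_{j-i>l}\psi_{ij}$, and $U(h)\to0$ as $h\to\infty$. Integrating Proposition 1(a) over $[\eta,\infty)$ gives the first bound.

Since $v$ is nonincreasing,
$$\sup_{h\le\eta}\frac{|\tilde U(h)-\tilde U(\eta)|}{v(h)}\le\int_0^\eta\frac{|h\tilde U'(h)|}{v(h)}\,\frac{dh}h,\tag{4.10}$$
and likewise for $U$. By Proposition 1(b), the pairs with $(j-i)\delta>\tau$ contribute at most $C\eta^\varepsilon$ to the expectation of this integral. Let $S_0(h)$ be the part of $hU'(h)$ that comes from the remaining pairs.

If $Hd<1$, take $\lambda=1/2$. By (4.7),
$$E|S_0(h)|\le C\int_0^\tau t^{-Hd}dt=C\tau^{1-Hd}.$$
This is a positive power of $h$, which settles the case.

If $Hd\ge1$, choose $\omega\ge1$ with $n\le T^\omega$, and take $\lambda=1/(8\omega)$. Group the terms of $TS_0(h)$ according to the block containing $i$. The $k$th group depends only on the path over $[k-1,k+1]$. It is bounded by
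$$C\tau h^{-d}\le Ch^{-\lambda/H}v(h).$$
The covariance inequality therefore gives
$$E|S_0-ES_0|\le CT^{-1/2}h^{-\lambda/H}v(h).$$
Moreover, $S_0=0$ unless $\tau\ge\delta\ge T^{-\omega}$, and this forces $h^{1/H}\ge T^{-2\omega}$. So the contribution of $S_0$ to the expectation of (4.10) is at most $CT^{-1/2+2\omega\lambda}=CT^{-1/4}$. □

### 4.7. Proof of Lemma 2

Put $c_h(t)=EJ_h(Z_t-Z_0)-\langle J_h*f,f\rangle$. Then
$$EU_l^J(h)=2\delta\sum_{m=l+1}^{n-1}(1-m\delta/T)\,c_h(m\delta).$$
For $t\ge1$, (D.2) and (4.5) give $|h\,\partial_hc_h(t)|\le C\min\{h^\theta,h^{-d}\alpha(t)\}$. Also $c_h(t)\to0$ as $h\to\infty$. Integration yields
$$\sup_h|c_h(t)|\le C\alpha(t)^{\theta/(d+\theta)}.$$
Thus the lags $m\delta>1$ contribute $O(1)$. So do the terms $\langle J_h*f,f\rangle$ at the other lags.

Finally,
$$\delta\sum_{m\delta\le1}m\delta\,\gamma(m\delta)\le Ch^{-q}.$$
This shows that dropping the factor $1-m\delta/T$ costs $O(v(h)/T)$. It also gives $sD_s^J(h)\le Cv(h)$, which handles the factor $n^2/N=1+O(s/T)$. □

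### 4.8. Proof of Lemma 3

For bounded $\phi$, the covariance inequality gives
$$E\mu_w(\phi)^2\le Cn^{-1}\max_i w_i^2\,\|\phi\|_\infty^2\sum_{m\ge0}\alpha(m\delta)\le CT^{-1}\max_i w_i^2\,\|\phi\|_\infty^2.\tag{4.11}$$
This proves the first bound. Next,
$$h\,\partial_h(h^{-2}b_h^J)=h^{-2}(L_h*f-2J_h*f+2f).$$
The operator $\phi\mapsto L*\phi-2J*\phi+2\phi$ annihilates polynomials of degree at most two. By Taylor's formula and (F.1), the right side is therefore uniformly $O(h^\theta)$. Also $h^{-2}b_h^J\to\beta^J$ uniformly as $h\to0$. Hence the second quantity in the lemma is at most
$$\int_0^1h^{-\theta/2}\,\big|\mu_w\{h\,\partial_h(h^{-2}b_h^J)\}\big|\,\frac{dh}h,$$
and (4.11) applies. For $h\ge1$ argue in the same way, starting from $h=1$ and using $\|h\,\partial_hb_h^J\|_\infty\le Ch^{-d}$. □

### 4.9. Proof of Lemma 4

Take any sampling sequence with $\kappa<\infty$, so that $\delta\to0$. Fix $\eta\in(0,1]$, and put $G_{n,\eta}=T^{1/2}(\hat f_\eta-E\hat f_\eta)$. Then $\|G_{n,\eta}\|^2=U_0^{\bar K}(\eta)+o(1)$. Lemma 1 gives
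$$\limsup_nE\big|W_n-\|G_{n,\eta}\|^2\big|\le C\eta^\varepsilon,\qquad\limsup_nE\|G_{n,\eta}\|^2\le C,\tag{4.12}$$
with $C$ free of $\eta$.

The map $\Xi(z)=(K_\eta(\cdot-z),\beta(z))$ into $L^2\times\mathbb R$ is bounded and continuous, and
$$(G_{n,\eta},\zeta_n)=T^{-1/2}\int_0^T\{\Xi(Z_{\delta\lceil t/\delta\rceil})-E\Xi(Z_0)\}\,dt .$$
Let $\Delta_t=\Xi(Z_{\delta\lceil t/\delta\rceil})-\Xi(Z_t)$. It has mean zero, and $\sup_tE\|\Delta_t\|^2\to0$ by stationarity and right continuity. The covariance inequality and dominated convergence then give
$$T^{-1}E\Big\|\int_0^T\Delta_t\,dt\Big\|^2\to0.$$
So we may replace $\delta\lceil t/\delta\rceil$ by $t$. The central limit theorem, applied to the integrals over unit intervals, shows that $(G_{n,\eta},\zeta_n)$ converges in law to a centered Gaussian pair $(G_\eta,\zeta)$ with
$$\mathrm{Var}\{\langle G_\eta,\phi\rangle+a\zeta\}=\sigma^2(K_\eta*\phi+a\beta),\qquad\phi\in L^2,\ a\in\mathbb R.$$
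By (4.12), $E\|G_\eta\|^2\le C$.

For bounded continuous $\phi\in L^2$, dominated convergence gives $\sigma^2(K_\eta*\phi)\to\sigma^2(\phi)$ as $\eta\to0$. Hence $\sigma^2(\phi)\le C\|\phi\|^2$. By Fatou's lemma, $\sum_k\sigma^2(\phi_k)\le C$ for the Hermite basis $(\phi_k)$. Thus $\sigma^2$ extends to the covariance form of a centered Gaussian element $G$ of $L^2$, and $(G_\eta,\zeta)$ has the law of $(K_\eta*G,\langle G,\beta\rangle)$. Since $K_\eta*G\to G$ in $L^2$, letting $\eta\to0$ in (4.12) completes the proof. □
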